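\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A clustering criterion under $\beta$-mixing]{An Elementary Proof of Weak Convergence for a Clustering Criterion under $\beta$-Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of Bharath's functional central limit theorem for the sample cross-over function of a $\beta$-mixing sequence. An exact identity for truncated means and a fourth-moment bound for independent blocks replace empirical process theory. The theorem is false in the generality in which it was stated. We prove it, with hypotheses and conclusion unchanged, for every marginal distribution for which it is true. For the other marginals we prove it on compact intervals, under a moment condition that cannot be omitted. Asymptotic normality of the split point follows in a few lines.
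\end{abstract}

\maketitle

\section{Introduction}

This article has two aims. The first is to give an elementary proof of the main theorem of \citet[Theorem 3]{B}, a functional central limit theorem (CLT) for a clustering criterion computed from $\beta$-mixing data. The second is to determine the distributions for which that theorem holds.

\citet{H} studied the best division of an i.i.d.\ univariate sample into two clusters. \citet{BPD} located the division as the zero of a cross-over function built from trimmed sums, and obtained limit theorems on compact ranges of quantiles. \citet{B} replaced the trimmed sums by truncated ones and allowed dependence. He stated a functional CLT on the whole support, assuming a second moment and a polynomial mixing rate. His argument combines properties of Vapnik--\v{C}ervonenkis classes, the uniform law of large numbers of \citet{Y}, the functional CLT of \citet{AY} and a CLT for mixing sequences.

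That statement cannot be proved exactly as printed, because it fails even for i.i.d.\ normal observations. We establish the following.
\begin{enumerate}[(i)]
\item For a given marginal $F$, the printed theorem is true for all sequences satisfying its hypotheses if and only if $F$ satisfies the endpoint condition $(E)$ of Section \ref{assumptions} (Theorem \ref{main}(a) and Proposition \ref{sharp}).
\item For any $F$, its conclusion holds on compact intervals inside the support under the usual moment condition $(M)$ of mixing theory. Without $(M)$ it can fail at a single point (Theorem \ref{main}(b) and Proposition \ref{moment}).
\end{enumerate}

The proof of Theorem \ref{main} quotes two textbook results: Lindeberg's theorem for independent variables, and the criterion for weak convergence recalled in Section \ref{prelim}. It uses no entropy bound, no exponential inequality and no outside limit theorem for dependent variables.

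The closest later work is that of \citet{RW}. They use integration by parts to pass from the empirical CLT of \citet{Rio} to classes of bounded variation. That route takes the empirical CLT as given, and does not deal with the vanishing denominators at the ends of the support. We use integration by parts in the same way in (\ref{parts}). Our other devices also have precedents. The covariance bound is a form of the Delyon--Viennet inequality \citep{V}. The blocks are Bernstein's, made independent as in \citet{Y}. Summing a moment bound over dyadic intervals goes back to Kolmogorov, and \citet{D} does it for dependent data with a Rosenthal inequality. For i.i.d.\ data, the upper half of the criterion gives the mean residual life process; see \citet{HW}.

Sections \ref{prelim} and \ref{assumptions} contain the definitions and assumptions, and Section \ref{remarks} the identity behind the proof. Three lemmas are proved in Section \ref{prep}, and the limit theorems in Section \ref{asymptotics}. Section \ref{examples} contains the counterexamples, on which the preceding proofs do not depend.

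\section{Preliminaries}\label{prelim}

Let $\{X_i\}$ be a strictly stationary real sequence, which we may index by $\mathbb{Z}$, and let $X$ be a generic term. We write $F$ for both its distribution function and its law, and $x_-<x_+$ for the endpoints of the support. Let $F_n$ be the empirical law of $X_1,\dots,X_n$, and put
\[
\nu_n=\sqrt n\,(F_n-F),\qquad \nu_n(g)=\int g(x)\,d\nu_n(x).
\]
Set $\mu_l(t)=E(X\mid X\le t)$ and $\mu_u(t)=E(X\mid X>t)$. Let $\mu_{l,n}(t)$ and $\mu_{u,n}(t)$ be the same conditional means under $F_n$. Each of these four means is defined to be $t$ when its conditioning event has mass zero.

\begin{definition}
The \emph{cross-over function} and the \emph{sample cross-over function} are
\[
T(t)=\mu_l(t)+\mu_u(t)-2t,\qquad T_n(t)=\mu_{l,n}(t)+\mu_{u,n}(t)-2t .
\]
We write $U_n=\sqrt n\,(T_n-T)$.
\end{definition}

This is the definition of \citet{B} on the sample range $[X_{(1)},X_{(n)})$. Extending $T_n$ beyond that range by its boundary values leads to the same results; see Remark \ref{convention}.

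\begin{definition}
A \emph{split point} is a zero $t_0$ of $T$. The \emph{sample split point} and its restriction to $[a,b]$ are
\[
t_n=\sup\{t\in(x_-,x_+):T_n(t)\ge0\},\qquad t_n(a,b)=\sup\{t\in[a,b]:T_n(t)\ge0\}.
\]
\end{definition}

Processes $Y_n$ with bounded paths on a compact interval $J$ are \emph{stochastically equicontinuous} if, for all $\epsilon>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n}P\Big(\sup_{|s-t|<\delta}|Y_n(s)-Y_n(t)|>\epsilon\Big)=0 .
\]
If their finite dimensional distributions also converge, then $Y_n$ converges weakly in $l^\infty(J)$ to a process with continuous paths \citep[Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]{VW}.

\section{Assumptions}\label{assumptions}

The mixing coefficient $\beta_k$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. We put $\beta_0=1$. The assumptions of \citet{B}, in force throughout, are as follows.
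\begin{description}
\item[$A1$] $F$ has a density and is strictly increasing on $(x_-,x_+)$.
\item[$A2$] $EX=0$ and $EX^2=1$.
\item[$A3$] $F$ is of class $C^2$ on $(x_-,x_+)$.
\item[$A4$] $\beta_k=o(k^{-r})$ for some $r>1$.
\end{description}
The two conditions mentioned in the Introduction are these.
\begin{description}
\item[$(E)$] Both endpoints are finite and, for every $\gamma<1$, the ratios
\[
\frac{t-x_-}{F(t)^\gamma}\qquad\text{and}\qquad\frac{x_+-t}{(1-F(t))^\gamma}
\]
are bounded on $(x_-,x_+)$.
\item[$(M)$] $\displaystyle\sum_{k\ge0}\int_0^\infty\min\{P(X^2>y),\beta_k\}\,dy<\infty$.
\end{description}
Condition $(E)$ holds, for example, if the density is bounded away from zero on its support. Condition $(M)$ is that of \citet{DMR}, written for $\beta$-coefficients. It holds for bounded $X$, so $(E)$ implies $(M)$. It also holds for finitely dependent sequences, and whenever $X$ has a moment of order greater than $2r/(r-1)$.

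The letter $C$ denotes constants that do not depend on $n$.

\section{Some remarks on $T$ and $T_n$}\label{remarks}

Write $U_n=L_n+R_n$, where $L_n=\sqrt n(\mu_{l,n}-\mu_l)$ and $R_n=\sqrt n(\mu_{u,n}-\mu_u)$. For every real $c$, random or not,
\[
\nu_n\big((x-c)\I_{x\le t}\big)=\sqrt n\,\big[F_n(t)(\mu_{l,n}(t)-c)-F(t)(\mu_l(t)-c)\big].
\]
Choosing $c$ to cancel either term gives
\begin{align}
F_n(t)L_n(t)&=\nu_n\big((x-\mu_l(t))\I_{x\le t}\big),\label{id1}\\
F(t)L_n(t)&=\nu_n\big((x-\mu_{l,n}(t))\I_{x\le t}\big).\label{id2}
\end{align}
The first form linearizes $L_n$ inside the support. The second will be used near $x_-$, where it spares us any comparison of $F_n$ with $F$. The same identities hold for $R_n$, with $\{x>t\}$ in place of $\{x\le t\}$. Accordingly, we put $\xi_t=\tau_t+\eta_t$, where
\[
\tau_t(x)=\frac{x-\mu_l(t)}{F(t)}\,\I_{x\le t},\qquad
\eta_t(x)=\frac{x-\mu_u(t)}{1-F(t)}\,\I_{x>t},
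\]
and a term with denominator zero is taken to be zero.

\section{Preparatory results}\label{prep}

We first bound all covariances by means of one finite measure.

\begin{lemma}\label{cov}
There is a measure $m$ on $\R$ with $m(A)\le CF(A)^{1-1/r}$ for all Borel sets $A$, such that for $g,h\in L^2(m)$
\[
\sum_{k\in\mathbb Z}\big|\Cov(g(X_0),h(X_k))\big|\le\|g\|\,\|h\|,
\]
where $\|\cdot\|$ is the norm of $L^2(m)$. Under $(M)$, $\int x^2\,dm<\infty$.
\end{lemma}

\begin{proof}
Let $D_k$ be the law of $(X_0,X_k)$ minus $F\otimes F$. By stationarity, the measure $\sum_{k\in\mathbb Z}|D_k|$ is symmetric; let $m$ be its marginal. As $F$ is continuous, $|D_0|$ has marginal $2F$, so $L^2(m)\subset L^2(F)$. The $k$th covariance is $\int g(x)h(y)\,dD_k$, and the displayed bound is the Cauchy--Schwarz inequality. Moreover,
\[
m(A)=\sum_k|D_k|(A\times\R)\le2\sum_k\min\{F(A),\beta_{|k|}\}.
\]
Splitting this sum at $|k|=F(A)^{-1/r}$ gives the bound on $m(A)$. Taking $A=\{x^2>y\}$ and integrating in $y$ gives the last assertion.
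\end{proof}

Thus the series $\Gamma(g,h)=\sum_{k\in\mathbb Z}\Cov(g(X_0),h(X_k))$ converges absolutely on $L^2(m)$. Expanding variances, we get, for every finite set $B$ of indices,
\begin{equation}\label{var}
\Var\sum_{i\in B}g(X_i)\le|B|\,\|g\|^2,\qquad\text{and}\qquad E\nu_n(g)^2\to\Gamma(g,g).
\end{equation}

The next two lemmas use the same blocks. Fix $\theta>0$ with $\frac12-4\theta>\frac1{1+r}$; then $8\theta<1-1/r$. Put
\[
p=\lceil n^{1/2-4\theta}\rceil,\qquad q=\lceil n^{1/(1+r)}\rceil=o(p).
\]
Cut $\{1,\dots,n\}$ into consecutive blocks that are alternately \emph{long} (length $p$) and \emph{short} (length $q$), the last one possibly incomplete. Blocks of the same kind are at least $q$ apart. Detach them one at a time, using the definition of $\beta_q$. This shows that their joint law is within total variation distance $n\beta_q/q$ of the product of their laws, and $n\beta_q/q\to0$ by $A4$. Hence, \emph{to prove that a function of the blocks of one kind converges in law or is bounded in probability, we may assume that these blocks are independent.}

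\begin{lemma}\label{clt}
If $g\in L^2(m)$, then $\nu_n(g)\Rightarrow N(0,\Gamma(g,g))$.
\end{lemma}

\begin{proof}
Suppose first that $g$ is bounded. The $N\sim n/p$ complete long blocks miss only $o(n)$ indices, whose contribution is negligible by (\ref{var}). Take these blocks independent. Their contributions to $\nu_n(g)$ are centered and bounded by $2p\sup|g|/\sqrt n\to0$. Their variances sum to $(Np/n)E\nu_p(g)^2\to\Gamma(g,g)$. So Lindeberg's theorem applies.

In general, take bounded $g_j\to g$ in $L^2(m)$. Then $\Gamma(g_j,g_j)\to\Gamma(g,g)$ and $\sup_nE\nu_n(g-g_j)^2\le\|g-g_j\|^2\to0$, so the conclusion passes to $g$.
\end{proof}

\begin{lemma}\label{modulus}
There are random variables $W_n\ge1$, bounded in probability, such that
\[
|\nu_n(I)|\le W_n\big(F(I)+n^{-1}\big)^\theta\qquad\text{for all intervals }I .
\]
\end{lemma}

\begin{proof}
Choose $K$ with $n\le2^K<2n$. For $0\le j\le K$, cut $\R$ at the quantiles of $F$ into $2^j$ right-closed intervals of mass $2^{-j}$, called the \emph{cells of level $j$}.

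Let $Z$ be the part of $\nu_n$ that comes from the blocks of one kind, and take these blocks independent. For a cell $I$ of level $j$, the variable $Z(I)$ is a sum of independent centered terms $Y_b$. They satisfy $|Y_b|\le p/\sqrt n$ and, by (\ref{var}), $\sum EY_b^2\le m(I)$. Therefore
\[
EZ(I)^4\le3\Big(\sum EY_b^2\Big)^2+\sum EY_b^4\le\Big(3m(I)+\frac{p^2}n\Big)m(I)\le C2^{-8\theta j}m(I).
\]
The last step uses Lemma \ref{cov} and $2^j<2n$. On each level the masses $m(I)$ add up to $m(\R)<\infty$, so
\[
E\sum_{j\le K}\ \sum_{I\text{ of level }j}\big(2^{\theta j}Z(I)\big)^4\le C\sum_{j\ge0}2^{-4\theta j}<\infty .
\]
Applying this to both kinds of block shows that $V_n=\max|\nu_n(I)|/F(I)^\theta$, the maximum being over all cells, is bounded in probability.

Now let $I$ be any interval. It is the disjoint union of the maximal cells that it contains, at most two of each level, and of at most two end pieces. Each end piece $A$ lies in a cell $I'$ of level $K$, and $F(I')\le1/n$ gives
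\[
-n^{-1/2}\le\nu_n(A)\le\nu_n(I')+n^{-1/2}.
\]
Hence
\[
|\nu_n(I)|\le2V_n\sum_{j:\,2^{-j}\le F(I)}2^{-\theta j}+2V_nn^{-\theta}+2n^{-1/2},
\]
and we may take $W_n=C(V_n+1)$.
\end{proof}

For $s<x\le t$ we have $x-c=(s-c)+\int_s^t\I_{u<x}\,du$. Integrating against $\nu_n$ and using Lemma \ref{modulus}, we obtain, simultaneously for all real $c$ and $s\le t$,
\begin{equation}\label{parts}
\big|\nu_n\big((x-c)\I_{s<x\le t}\big)\big|\le\big(|s-c|+t-s\big)\,W_n\big(F(t)-F(s)+n^{-1}\big)^\theta .
\end{equation}

\section{Asymptotics}\label{asymptotics}

\subsection{Weak convergence of $T_n$}

\begin{theorem}\label{main}
Assume $A1$--$A4$, and suppose that either
\begin{enumerate}[(a)]
\item $J=[x_-,x_+]$ and $(E)$ holds, or
\item $J$ is a compact subinterval of $(x_-,x_+)$ and $(M)$ holds.
\end{enumerate}
Then $U_n\Rightarrow U$ in $l^\infty(J)$, where $U$ is a centered Gaussian process with covariance $\Gamma(\xi_s,\xi_t)$. In particular, the variance of $U(t)$ is the absolutely convergent series
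\[
\sigma_t=\sum_{k\in\mathbb Z}E\,\xi_t(X_0)\xi_t(X_k).
\]
The paths of $U$ are bounded. They are uniformly continuous for the usual distance and for the semimetric $\rho(s,t)=\|\xi_s-\xi_t\|_{L^2(F)}$.
\end{theorem}

\begin{proof}
In both cases $(M)$ holds, so $x$, $\tau_t$ and $\eta_t$ belong to $L^2(m)$. By Lemma \ref{modulus}, $\sup_t|F_n(t)-F(t)|=o_p(1)$. We give the arguments for $L_n$; those for $R_n$ are their mirror images.

\medskip\noindent\emph{Finite dimensional convergence.}
If $F(t)>0$, then (\ref{id1}) shows that, with probability tending to one,
\begin{equation}\label{linear}
L_n(t)=\frac{F(t)}{F_n(t)}\,\nu_n(\tau_t)=\nu_n(\tau_t)+o_p(1).
\end{equation}
If $F(t)=0$, then $L_n(t)=\nu_n(\tau_t)=0$. Thus $U_n(t)=\nu_n(\xi_t)+o_p(1)$ for each $t\in J$. Lemma \ref{clt}, applied to linear combinations of the $\xi_t$, gives the finite dimensional limits.

\medskip\noindent\emph{Tightness.}
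Let $[a,b]\subset J$ with $a>x_-$, and consider on $[a,b]$ the processes $\nu_n(\I_{x\le t})$ and $\nu_n(x\I_{x\le t})$. Their values at $a$ are $O_p(1)$ by (\ref{var}). By Lemma \ref{modulus} and (\ref{parts}), their increments over $(s,t]$ are at most $CW_n(F(t)-F(s)+n^{-1})^\theta$ in absolute value. So they are stochastically equicontinuous, and their supremum norms are $O_p(1)$. Since $\mu_l$ and $1/F$ are continuous on $[a,b]$, the same is true of
\[
\nu_n(\tau_t)=\frac{\nu_n(x\I_{x\le t})-\mu_l(t)\,\nu_n(\I_{x\le t})}{F(t)} .
\]
Hence (\ref{linear}) holds uniformly on $[a,b]$, and $L_n$ is stochastically equicontinuous there. This settles case (b).

In case (a) it remains to show that $L_n$ is uniformly small near $x_-$. For this it suffices to prove
\begin{equation}\label{edge}
|L_n(t)|\le CW_nF(t)^{\theta/2}\qquad(t\in J).
\end{equation}
Both $\mu_{l,n}(t)$ and $\mu_l(t)$ lie in $[x_-,t]$, and $t-x_-\le CF(t)^{1-\theta/2}$ by $(E)$. If $F(t)<1/n$, then
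\[
|L_n(t)|\le\sqrt n\,(t-x_-)\le CF(t)^{(1-\theta)/2}\le CF(t)^{\theta/2}.
\]
If $F(t)\ge1/n$, then (\ref{id2}) and (\ref{parts}), with $s=x_-$ and $c=\mu_{l,n}(t)$, give
\[
F(t)|L_n(t)|\le2(t-x_-)\,W_n(2F(t))^\theta\le CW_nF(t)^{1+\theta/2}.
\]
This proves (\ref{edge}). In both cases, therefore, $U_n\Rightarrow U$ and $U$ has continuous paths on the compact interval $J$.

Finally, $t\mapsto\xi_t$ is continuous in $L^2(F)$; at $x_-$, use $E\tau_t(X)^2\le(t-x_-)^2/F(t)\to0$, and similarly at $x_+$. Comparing the slopes of $\xi_s$ and $\xi_t$ shows that $\rho(s,t)=0$ only if $s=t$ or $\{s,t\}=\{x_-,x_+\}$. In the latter case $U(s)=U(t)$ almost surely. By compactness, the paths are uniformly $\rho$-continuous.
\end{proof}

\begin{remark}\label{convention}
Suppose that $T_n$ is instead extended by its boundary values outside $[X_{(1)},X_{(n)})$. In case (b) nothing changes on $J$, with probability tending to one. In case (a) put $\delta=F(X_{(1)})$. Lemma \ref{modulus} for $I=(-\infty,X_{(1)})$ gives $\sqrt n\,\delta\le W_n(\delta+n^{-1})^\theta$. So $\delta=O_p(n^{-1/2})$ and, substituting this back, $\delta=O_p(n^{-(1+\theta)/2})$. On $[x_-,X_{(1)}]$ the oscillation of $T$ is at most $C\delta^{1-\theta/2}=o_p(n^{-1/2})$, and that of $U_n$ is $o_p(1)$. The upper end is similar. Hence the two versions of $U_n$ differ by $o_p(1)$ uniformly. For a nonconstant sample the two versions of $T_n$ have the same sign, so $t_n$ is unchanged too.
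\end{remark}

\subsection{Asymptotics of $t_n$}

We now deduce the CLT for the split point. The restriction to $[a,b]$ follows \citet{BPD}.

\begin{theorem}\label{split}
Assume $A1$--$A4$ and $(M)$. Suppose that $t_0$ is the only split point, that $T'(t_0)<0$, and that $x_-<a<t_0<b<x_+$. Then
\[
\sqrt n\,\big(t_n(a,b)-t_0\big)=-\frac{U_n(t_0)}{T'(t_0)}+o_p(1)\Rightarrow N\Big(0,\frac{\sigma_{t_0}}{T'(t_0)^2}\Big).
\]
The same holds for $t_n$ if $x_+<\infty$. If $x_+=\infty$, it holds for $t_n$ if and only if $t_n=O_p(1)$.
\end{theorem}

\begin{proof}
Write $\hat t=t_n(a,b)$. The continuous function $T$ is positive to the left of $t_0$ and negative to its right. By Theorem \ref{main}, $T_n\to T$ uniformly on $[a,b]$ in probability, so $\hat t\to t_0$ in probability. Thus, with probability tending to one, there are points $s',s''\in[a,b]$ within $1/n$ of $\hat t$ such that $T_n(s')\ge0>T_n(s'')$. For $s\in\{s',s''\}$, stochastic equicontinuity gives
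\[
\sqrt n\,T_n(s)=U_n(t_0)+o_p(1)+\big(T'(t_0)+o_p(1)\big)\sqrt n\,(s-t_0).
\]
The two sign conditions therefore bound $\sqrt n(\hat t-t_0)$ above and below by $-U_n(t_0)/T'(t_0)+o_p(1)$.

Next, $t_n=\hat t$ when $T_n(a)\ge0$ and $t_n\le b$. So it suffices to make $\limsup_nP(t_n>b)$ arbitrarily small by the choice of $b$. If $x_+=\infty$, this is possible when $t_n=O_p(1)$, a condition that is clearly necessary. If $x_+<\infty$, take $b>x_+/2$ and let $\bar X_n$ be the sample mean. With probability tending to one, $T_n(t)\le\bar X_n+x_+-2b<0$ for all $t\in[b,x_+)$.
\end{proof}

\section{Counterexamples}\label{examples}

The first two examples use a Markov chain of the type considered by \citet{DMR}. Let $0<w\le1$ be a measurable function on $(x_-,x_+)$, and put $c=Ew(X)$. From $x$, the chain stays put with probability $1-w(x)$. Otherwise it \emph{jumps} to a fresh point with law $w\,dF/c$. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(F)$, its transition operator is
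\[
\Pi h=(1-w)h+w\langle w,h\rangle/c .
\]
This operator is self-adjoint and positive semidefinite, and $\Pi1=1$. Hence $F$ is invariant, and we start the chain from $F$. We claim that
\begin{equation}\label{rate}
\beta_{2k}\le2E(1-w(X))^k .
\end{equation}
Given a jump, the probability of a jump $l+1$ steps later is
\[
\langle w,\Pi^lw\rangle/c=c+\langle w-c,\Pi^l(w-c)\rangle/c\ge c .
\]
Consider the paths of $2k$ steps whose first jump is in the first half and whose last jump is in the second half. Summing over the times of these two jumps gives
\[
\Pi^{2k}(x,dy)\ge\big[1-(1-w(x))^k\big]\big[1-(1-w(y))^k\big]F(dy).
\]
By the Markov property, $\beta_{2k}$ is the expected total variation distance between $\Pi^{2k}(X,\cdot)$ and $F$. So (\ref{rate}) follows.

\begin{proposition}\label{sharp}
Let $F$ satisfy $A1$--$A3$ but not $(E)$. Then some stationary sequence with marginal $F$ satisfies $A4$ and has $\sup_t\sigma_t=\infty$. If the support is unbounded, the i.i.d.\ sequence does so.
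\end{proposition}

A Gaussian process with bounded paths has bounded variances. Hence Theorem 3 of \citet{B} fails for these sequences.

\begin{proof}
Take $w=F^s$ with $0\le s<1$. For $s=0$ the chain is i.i.d. For $s>0$, (\ref{rate}) gives $\beta_k=O(k^{-1/s})$. Thus $A4$ holds. We first show that, if $s=0$ or the support is bounded,
\begin{equation}\label{lower}
\sigma_t\ge E\frac{\xi_t(X)^2}{w(X)}\ge\frac{\Var(X\mid X\le t)}{F(t)^{1+s}}\qquad(x_-<t<x_+).
\end{equation}
The second inequality comes from restricting to $\{X\le t\}$, and the first is trivial for $s=0$. If the support is bounded, then $g=\xi_t$ is bounded and centered, $h=g/w$ is integrable, and $h-\Pi h=g$. Hence
\[
\sum_{k=0}^{N-1}\langle g,\Pi^kg\rangle=\langle g,h\rangle-\langle\Pi^Ng,h\rangle\to\langle g,h\rangle ,
\]
because $\Pi^Ng$ is uniformly bounded and tends to zero in $L^1(F)$ by mixing. So $\sigma_t=2\langle g,h\rangle-\langle g,g\rangle\ge\langle g,h\rangle$, which proves (\ref{lower}).

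Let $y_j=F^{-1}(2^{-j})$. Given $X\le y_j$, the events $X>y_{j+1}$ and $X\le y_{j+2}$ have probabilities $1/2$ and $1/4$. Therefore
\[
\Var(X\mid X\le y_j)\ge(y_{j+1}-y_{j+2})^2/8 .
\]
If $\sigma_t$ is bounded, (\ref{lower}) now yields $y_{j+1}-y_{j+2}=O(2^{-j(1+s)/2})$. Summing, we find that $x_-$ is finite and that
\[
t-x_-=O\big(F(t)^{(1+s)/2}\big)\qquad\text{as }t\downarrow x_- .
\]
The choice $w=(1-F)^s$ gives the corresponding statement at $x_+$. The case $s=0$ proves the assertion about unbounded support. If the support is bounded and $\sigma_t$ is bounded for each of these chains, then taking $s$ close to $1$ gives $(E)$.
\end{proof}

\begin{proposition}\label{moment}
There is a sequence with support $\R$ that satisfies $A1$--$A3$, and $A4$ for every $r$, such that $U_n(0)$ is not bounded in probability.
\end{proposition}

\begin{proof}
Let $F$ have a smooth, positive, symmetric density with variance one and tails of order $|x|^{-3}(\log|x|)^{-2}$. Let $w(x)=1/\log(e+|x|)$, so that $E[X^2/w(X)]=\infty$. By (\ref{rate}) and Markov's inequality,
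\[
\beta_{2k}\le2e^{-\sqrt k}+2P\big(e+|X|>e^{\sqrt k}\big)=O(e^{-\sqrt k}).
\]
After the first jump, the chain consists of i.i.d.\ runs. The value $Y$ and length $\ell$ of a run satisfy $E\ell=1/c$ and $E(Y\ell)^2\ge E[X^2/w(X)]/c=\infty$.

Condition on the lengths and absolute values of all runs. Their signs remain independent and fair. By the strong law, the conditional variance $v_n$ of $n\bar X_n$ satisfies $v_n/n\to\infty$ almost surely. The conditional fourth moment is at most $3v_n^2$, so the Paley--Zygmund inequality gives $P\big((n\bar X_n)^2\ge v_n/2\big)\ge1/12$. Thus $\sqrt n\bar X_n$ is not bounded in probability. Since $T(0)=0$ and $F_n(0)=\frac12+O_p(n^{-1/2})$,
\[
2\sqrt n\,\bar X_n-U_n(0)=\sqrt n\,(2F_n(0)-1)\big(\mu_{l,n}(0)-\mu_{u,n}(0)\big)=O_p(1).\qedhere
\]
\end{proof}

The last example shows that the condition $t_n=O_p(1)$ in Theorem \ref{split} is not automatic. So Theorems 4 and 5 of \citet{B} also need a restriction.

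\begin{proposition}\label{pareto}
There is an i.i.d.\ sequence satisfying the hypotheses of Theorem \ref{split} for which $t_n$ is not bounded in probability.
\end{proposition}

\begin{proof}
Take $1-F(x)=x^{-3}$ for $x\ge1$. Split points commute with increasing affine maps, so we need not standardize. Here
\[
T(t)=\frac{t\,(2+2t-t^2)}{2(1+t+t^2)} .
\]
Its only zero in $(1,\infty)$ is $t_0=1+\sqrt3$, and $T'(t_0)<0$. The variable $\log(X_{(n)}/X_{(n-1)})$ is exponential with rate $3$, so $X_{(n)}\ge2X_{(n-1)}$ with probability $1/8$. On this event $T_n(X_{(n-1)})>0$, and hence $t_n\ge X_{(n-1)}$. But $X_{(n-1)}\to\infty$ almost surely.
\end{proof}

\section{Concluding remarks}

The proof is short because the variances are controlled by a measure. Their sum over the cells of a level does not grow with the level, so fourth moments suffice for every $r>1$. Assumption $A3$ is not used in Theorem \ref{main}.

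Conditions $(M)$ and $(E)$ correspond to two steps in the argument of \citet{B}. There, limit theorems for mixing sequences are applied to unbounded functions with only a second moment, and the result is divided by $F_n$ and $1-F_n$ up to the endpoints.

Our characterization concerns the marginal, with the dependence ranging over everything that $A4$ allows. When the support is bounded but $(E)$ fails, particular rapidly mixing sequences may still satisfy the functional CLT on the whole support. We have not classified these.

\end{document}
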